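# How large must the steps be? Convergence of network samplers under negative externalities

Claude

*Autonomous unpublished manuscript*

Mele (2017) studies a network formation game whose long-run outcome is a directed exponential random graph model (ERGM). When payoffs come from direct and indirect links only, a network $g$ on $n$ players, with $g_{ij}\in\{0,1\}$ and $g_{ii}=0$, has probability

$$\pi_n(g)\propto\exp\Big\{\alpha\sum_{i,j}g_{ij}+\frac{\beta}{n}\sum_{i,j,k}g_{ij}g_{jk}\Big\}.\tag{1}$$

The first sum counts links. The second counts directed two-paths and equals $\sum_j d_j^+d_j^-$, where $d_j^+$ and $d_j^-$ are the out-degree and in-degree of $j$. This is model (58) of Mele's Appendix D.

That appendix makes two separate observations. For strongly negative $\beta$, the model is not asymptotically Erdős–Rényi. For positive $\beta$, local samplers can be exponentially slow, and steps of order $n$ are recommended as a remedy. We ask **how many links a sampler must be able to change in one step in order to converge in polynomial time**, for either sign of the externality.

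We answer the question on the whole line $\alpha=-\beta$. This is the line on which links and non-links play asymptotically symmetric roles, and its part with $\beta>2$ is Mele's coexistence curve.

| Externality | Smallest step size that allows polynomial mixing |
|---|---|
| $\beta<-4$ | order $n$ |
| $-4\le\beta\le2$ | one link |
| $\beta>2$ | order $n^2$ |

The main result is the first row. The *turnover chain* picks a player uniformly at random and redraws all her incoming and outgoing links from their conditional distribution. It mixes in polynomial time from every initial network, however negative $\beta$ is (Theorem 3). Both directions are needed: for $\beta<-4$, any chain in which one player at a time revises her own links is exponentially slow (Theorem 4).

The exponent of our polynomial depends on $\beta$. Some restriction on $\alpha$ is unavoidable (Proposition 1), and we do not classify the parameters off the line.

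Sections 1 and 2 report standard tools and earlier results. Section 3 proves a general theorem on repulsive particles, and Section 4 applies it to the network.

## 1 A short course on mixing times

The *mixing time* of a chain is the number of steps after which its law is within $1/4$ of the stationary law in total variation, from every initial state. Its *step size* is the largest number of entries of $g$ that one transition can change.

Consider a probability measure and a list of $m$ blocks of coordinates. We say that the measure has *variance constant* $\Gamma$ if, for all bounded $f$,

$$\operatorname{Var}f\le\Gamma\sum_{B}E\operatorname{Var}(f\mid x_{-B}),$$

where $x_{-B}$ denotes the coordinates outside the block $B$. Blocks are single coordinates unless we say otherwise. Product measures have variance constant 1, by the Efron–Stein inequality. We use four standard facts; see Levin and Peres (2017, Chapters 7 and 12–14).

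**(A)** On a finite space, the chain that resamples a uniformly chosen block mixes in at most $\lceil m\Gamma\log(4/\pi_{\min})\rceil$ steps. For (1), $\log(1/\pi_{\min})=O(n^2)$.

**(B)** If $\nu\le K\nu'$, then variances and expected conditional variances under $\nu$ are at most $K$ times those under $\nu'$, because each is a minimal mean squared error. A bounded change of density therefore changes $\Gamma$ by a bounded factor.

**(C)** Consider an Ising measure on $\{0,1\}^m$,

$$\nu(x)\propto\exp\Big\{\sum_ah_ax_a+\sum_{a<b}J_{ab}x_ax_b\Big\},\tag{2}$$

with $J$ symmetric and zero on the diagonal. If $\sum_b\tanh(|J_{ab}|/4)\le1-\delta$ for every $a$, path coupling gives the variance constant $1/\delta$.

**(D)** Let $(X_0,X_1)$ be one step of a stationary chain, not necessarily reversible. If $\pi(A)\le2/3$, the mixing time is at least $\pi(A)/\big(12\,P(X_0\in A,X_1\notin A)\big)$.

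## 2 Positive externalities (Bhamidi et al. 2011, Mele 2017)

Bhamidi et al. (2011) study undirected ERGMs with positive interactions. Single-link dynamics mixes in order $n^2\log n$ steps at high temperature, and all local chains are exponentially slow at low temperature. Bresler et al. (2024) obtain fast sampling at low temperature from a suitable initial distribution. Fang et al. (2026) prove a similar result for the two-star model with a fixed number of edges, and leave its non-constant phase open.

All of these fast mixing results concern networks that are close to Erdős–Rényi graphs in the cut metric. We know of no earlier polynomial mixing bound for a dense ERGM whose variational problem has no constant solution.

We will need one result on the positive side. It is the directed version of results of Chatterjee and Diaconis (2013).

**THEOREM 1** *(Mele 2017, Theorems 11 and 18). Let $\beta>0$, and let $M^*$ be the set of maximizers on $[0,1]$ of*
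$$\ell(p)=\alpha p+\beta p^2-p\log p-(1-p)\log(1-p).$$
*For every $\eta>0$ there are $C,c>0$ such that the link density is farther than $\eta$ from $M^*$ with $\pi_n$-probability at most $Ce^{-cn^2}$.*

## 3 Repulsive interactions

### 3.1 Weak repulsion

The first lemma uses the Bochner method of Boudou et al. (2006) and a two-spin estimate of the kind in Wang (2026). See Guo et al. (2026) for a general one-sided spectral criterion. We claim no novelty for the lemma, and prove the form we need for completeness.

**LEMMA 1** *For each $K$ there is $\delta>0$ with the following property. Suppose that in (2) we have $|h_a|+\sum_b|J_{ab}|\le K$ and $|J_{ab}|\le\delta$ for all $a,b$, and that $J\preceq\delta I$. Then $\nu$ has variance constant 2.*

**Proof.** Constants depend only on $K$. Let $m_a=E[x_a\mid x_{-a}]$ and $w_a=m_a(1-m_a)\ge c$. Let $\partial_af$ be the value of $f$ at $x_a=1$ minus its value at $x_a=0$. Put

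$$\Delta_af=f-E[f\mid x_{-a}]=(x_a-m_a)\partial_af,\qquad y_a=w_a\partial_af,\qquad \mathcal D=\sum_aE\,w_a(\partial_af)^2 .$$

We claim that, for $a\ne b$,

$$E[\Delta_af\,\Delta_bf+J_{ab}y_ay_b]\ge-CJ_{ab}^2\,E[(\partial_af)^2+(\partial_bf)^2].\tag{3}$$

Condition on all other coordinates and write $f=f_0+px_a+qx_b+\sigma x_ax_b$. The left side of (3) becomes $c_1pq+c_2p\sigma+c_3q\sigma+c_4\sigma^2$. Its coefficients are smooth functions of $J_{ab}$ and of two fields in $[-K,K]$.

At $J_{ab}=0$ this form equals $w_aw_b\sigma^2$. Hence $c_2,c_3=O(|J_{ab}|)$, and $c_4\ge c$ when $\delta$ is small. Viewing $m_b$ as a function of $x_a$, we also have

$$c_1=-\big(m_b(1)-m_b(0)\big)Ew_a+J_{ab}E[w_aw_b]=O(J_{ab}^2).$$

Completing the square in $\sigma$ bounds the form below by $-CJ_{ab}^2(p^2+q^2)$. This gives (3), because each spin equals zero with probability at least $c$.

Now let $\mathcal L=\sum_a\Delta_a$ and sum (3):

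$$E(\mathcal Lf)^2\ge\mathcal D-E[y^TJy]-C\delta\mathcal D\ge\tfrac12\mathcal D=\tfrac12E[f\mathcal Lf]$$

for small $\delta$. So every nonzero eigenvalue of $\mathcal L$ is at least $1/2$. The kernel of $\mathcal L$ consists of the constants, and the lemma follows. ■

### 3.2 Strong repulsion

We also need to handle $m$ particles in which *every pair* interacts with strength of order one. The closest earlier argument is that of Mikulincer and Sohn (2025), for Ising models with a rank-one repulsion of strength $m^{-\varepsilon}$ per pair. We follow their plan of tilting, Gaussian approximation and pinning. Anari et al. (2024) and Guo et al. (2026) allow strong repulsion for antiferromagnetic spins on complete graphs. Our application requires order-one strength together with infinite rank, and the next lemma provides the necessary estimate.

In this subsection $K>0$ and $r\in(0,1)$ are fixed. Constants depend only on $K$ and $r$, and in particular not on $m$ or $N$.

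**LEMMA 2** *(Dimension-free local limit bounds). Let $x_1,\dots,x_m$ be independent. Let $X_i=X_i(x_i)\in\mathbb R^N$ be centered, with $|X_{ik}|\le2Kr^k$. Put*
$$S=\sum_iX_i,\qquad\Sigma=\operatorname{Cov}S,\qquad D=\det(I+\Sigma)^{-1/2},\qquad F(a)=Ee^{-|S+a|^2/2}.$$
*Then*

1. *$c\,e^{-2|a|^2}D\le F(a)\le CD$ for every $a\in\mathbb R^N$;*
2. *$E\big[(\sum_if_i)^2e^{-|S|^2/2}\big]\le CD\sum_iEf_i^2$ for all bounded centered $f_i=f_i(x_i)$.*

**Proof.** For $\xi\in\mathbb R^N$ put $\phi_i=\langle\xi,X_i\rangle$ and $\|\phi\|_p^p=\sum_iE|\phi_i|^p$. Let $\gamma=N(0,I)$ and $\gamma_\Sigma=N(0,(I+\Sigma)^{-1})$, so that $e^{-\|\phi\|_2^2/2}d\gamma=D\,d\gamma_\Sigma$.

*Step 1: the cubic error.* Write $I+\Sigma=UU^T$ with $U$ upper triangular, and put $W_i=U^{-1}X_i$. The matrix $U^{-1}$ is upper triangular and has norm at most 1. Hence

$$|W_{ik}|\le\sum_{l\ge k}2Kr^l\le Cr^k.$$

Also $\sum_iEW_iW_i^T=U^{-1}\Sigma U^{-T}\preceq I$, so $\sum_iE|W_{ik}|^{5/2}\le Cr^{k/2}$.

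Under $\gamma_\Sigma$ the vector $\eta=U^T\xi$ is standard Gaussian, and $\phi_i=\langle\eta,W_i\rangle$. Therefore

$$\|\phi\|_2\le|\eta|,\qquad\|\phi\|_{5/2}\le C\sum_k|\eta_k|r^{k/5}.\tag{4}$$

For small $\varepsilon>0$ define

$$G=\Big(\sum_iE\min(|\phi_i|,\varepsilon)^3\Big)^{1/2}.$$

Since $G^2\le\sqrt\varepsilon\,\|\phi\|_{5/2}^{5/2}$, the second bound in (4) gives $\int G^2d\gamma_\Sigma\le C\sqrt\varepsilon\le1/16$. The first bound shows that $G$ is a $\frac32\sqrt\varepsilon$-Lipschitz function of $\eta$. Gaussian concentration then gives $\gamma_\Sigma(G>t)\le e^{-t^2/(18\varepsilon)}$ for $t\ge1/2$. So, for all small $\varepsilon$,

$$\int_{G>1/2}e^{4G^2}d\gamma_\Sigma\le e^{-c/\varepsilon}.\tag{5}$$

*Step 2: a frequency cutoff.* Define

$$R_k=\frac{\varepsilon\, r^{-k/2}}{2K\sum_{l\ge1}r^{l/2}},\qquad\chi(\xi)=\prod_{k\le N}\Big(1-\frac{|\xi_k|}{R_k}\Big)_+.$$

On the support of $\chi$ we have $|\phi_i|\le\varepsilon$. Moreover, $\chi$ is the characteristic function of $Y=(\omega_k/R_k)_k$, where the $\omega_k$ are independent with density $(1-\cos t)/(\pi t^2)$. Since $E|\omega_k|^{1/2}<\infty$, we have $E|Y|^{1/2}\le C\varepsilon^{-1/2}$.

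Let $\kappa=\int\chi\,d\gamma=Ee^{-|Y|^2/2}$. Its $k$-th factor is at least $\max\{1-1/R_k,\ c\min(R_k,1)\}\ge\exp(-CR_k^{-1/2})$. Thus $\kappa\ge\exp(-C\varepsilon^{-1/2})$.

We can therefore fix $\varepsilon=\varepsilon(K,r)$ so small that the integral in (5) is at most $\kappa/5$. Because $(I+\Sigma)^{-1}\preceq I$ and $Y$ is symmetric,

$$\int\chi\,d\gamma_\Sigma=Ee^{-Y^T(I+\Sigma)^{-1}Y/2}\ge\kappa,\qquad Ee^{-|s+Y|^2/2}\ge\kappa e^{-|s|^2/2}\quad(s\in\mathbb R^N).\tag{6}$$

*Step 3: part 1.* Let $z_i=Ee^{\mathrm i\phi_i}$. On the support of $\chi$, Taylor's formula gives $|z_i-1|\le\frac12E\phi_i^2$ and $|\log z_i+\frac12E\phi_i^2|\le E|\phi_i|^3$. Hence $\prod_iz_i=e^{-\|\phi\|_2^2/2+\theta}$ with $|\theta|\le G^2$. The identity $e^{-|s|^2/2}=\int e^{\mathrm i\langle\xi,s\rangle}d\gamma$ now yields

$$E_YF(a+Y)=D\int\chi\,e^{\mathrm i\langle\xi,a\rangle+\theta}\,d\gamma_\Sigma .$$

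With (5) and (6), this proves $F(a)\le CD$.

Next take $a=0$. We have $|e^\theta-1|<0.3$ when $G\le1/2$, and $|e^\theta-1|\le e^{G^2}$ in all cases. So $E_YF(Y)\ge D(0.7\kappa-0.2\kappa)=\kappa D/2$. The upper bound on $F$ and Markov's inequality for $|Y|^{1/2}$ then give a point $y$ with $|y|\le C$ and $F(y)\ge\kappa D/4$. By the parallelogram law and Cauchy–Schwarz,

$$F(y)^2\le e^{|y-a|^2}F(a)F(2y-a).$$

Since $F(2y-a)\le CD$, the lower bound follows.

*Step 4: part 2.* Normalize so that $\sum_iEf_i^2=1$, and put $q_i=E[f_ie^{\mathrm i\phi_i}]/z_i$. By (6) and independence,

$$\kappa\,E\Big[\Big(\sum_if_i\Big)^2e^{-|S|^2/2}\Big]\le D\int\chi e^\theta\Big[\sum_i\frac{E[f_i^2e^{\mathrm i\phi_i}]}{z_i}-\sum_iq_i^2+\Big(\sum_iq_i\Big)^2\Big]d\gamma_\Sigma.$$

The first two sums in the bracket are bounded, since $|z_i|\ge1/2$. As $f_i$ is centered,

$$|q_i-\mathrm iE[f_i\phi_i]|\le C(Ef_i^2)^{1/2}(E\phi_i^4)^{1/2}.$$

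These errors add up to at most $C\|\phi\|_4^2\le CG$. The sum $T=\sum_iE[f_i\phi_i]$ is linear in $\eta$ and satisfies $|T|\le|\eta|$, so under $\gamma_\Sigma$ it is a centered Gaussian with variance at most 1. The integral is therefore at most $C\int e^{G^2}(1+G^2+T^2)\,d\gamma_\Sigma$, which is bounded by (5) and Cauchy–Schwarz. ■

The lemma gives spectral independence in the sense of Anari et al. (2020). The induction that turns it into a variance bound is standard; see Carlen et al. (2003) and Alev and Lau (2020).

**THEOREM 2** *(Strongly repulsive particles). Let $v=(v_k)_{k\ge1}$ be measurable real functions on a Borel subset of a Euclidean space, with $|v_k|\le Kr^k$. There is $C=C(K,r)$ such that, for every $m$ and all probability measures $\rho_1,\dots,\rho_m$, the measure*
$$\nu(dx)\propto\exp\Big\{-\frac12\Big|\sum_{i=1}^mv(x_i)\Big|^2\Big\}\prod_i\rho_i(dx_i)$$
*has variance constant $m^C$.*

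**Proof.** For fixed $m$, dropping the coordinates $k>N$ changes the density by a factor that tends uniformly to 1. By (B), we may assume that $v$ takes values in $\mathbb R^N$.

Let $b$ minimize $\frac12|b|^2+\sum_i\log\int e^{-\langle b,v\rangle}d\rho_i$, and let $\rho_i'\propto e^{-\langle b,v\rangle}\rho_i$. The first order condition is $b=\sum_i\int v\,d\rho_i'$. With $X_i=v(x_i)-\int v\,d\rho_i'$, we obtain $\nu\propto e^{-|S|^2/2}\prod_i\rho_i'$, which is the setting of Lemma 2.

The marginal of $x_i$ has density $F^{(i)}(X_i)/F(0)$ with respect to $\rho_i'$, where $F^{(i)}$ is defined without the $i$-th summand. Removing a summand does not decrease $D$, so part 1 bounds this density below by $c$. Parts 1 and 2 and fact (B) now give, for all bounded $f_i=f_i(x_i)$,

$$\operatorname{Var}_\nu\Big(\sum_if_i\Big)\le C\sum_i\operatorname{Var}_{\rho_i'}f_i\le C_0\sum_i\operatorname{Var}_\nu f_i.\tag{7}$$

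Apply (7) to $f_i=E_\nu[f\mid x_i]$. Since $\sum_i\operatorname{Var}f_i=\operatorname{Cov}(f,\sum_if_i)$, Cauchy–Schwarz gives $\sum_i\operatorname{Var}f_i\le C_0\operatorname{Var}f$.

Let $\Gamma_m$ be the smallest variance constant valid for all choices of the $\rho_i$. It is finite, by comparison with the product measure. Conditioning on $x_i$ gives a measure of the same form on $m-1$ particles. Hence

$$(m-C_0)\operatorname{Var}f\le\sum_iE\operatorname{Var}(f\mid x_i)\le(m-1)\Gamma_{m-1}\sum_jE\operatorname{Var}(f\mid x_{-j}).$$

So $\Gamma_m\le(1+2C_0/m)\Gamma_{m-1}$ for $m\ge2C_0$, and $\Gamma_m$ grows at most polynomially. Since $\Gamma_1\le1$, the multiplicative constant can be absorbed in the exponent. ■

## 4 Directed ERGM with negative externalities

In Sections 4.1–4.3 we take $\alpha=-\beta=\lambda>0$. From now on constants depend only on the parameters, and $n$ is large.

### 4.1 The players as particles

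Define $s_i=d_i^+-d_i^-$ and $t_i=d_i^++d_i^--(n-1)$. Completing squares in (1) gives

$$\pi_n(g)\propto\exp\Big\{\frac{\lambda}{4n}\big(|s|^2-|t-\mathbf 1|^2\big)\Big\}.\tag{8}$$

We introduce Gaussian auxiliary variables, as Park and Newman (2004) and Mukherjee and Xu (2023) do for the two-star model. Bauerschmidt and Bodineau (2019) use the same device to prove functional inequalities. Given $g$, draw independent *statuses* $u_i\sim N\big(\frac{\lambda s_i}{2n},\frac{\lambda}{2n}\big)$. The joint density is proportional to

$$\exp\Big\{-\frac n\lambda|u|^2+\langle u,s\rangle-\frac{\lambda}{4n}|t-\mathbf 1|^2\Big\}.$$

Let $\Pi$ be this law conditioned on $u\in[-\lambda,\lambda]^n$. Given any $g$, that event has probability at least $1-2ne^{-\lambda n/4}$. So the $g$-marginal of $\Pi$ is within a factor $1+o(1)$ of $\pi_n$, uniformly in $g$.

Under $\Pi$, write $\mu$ for the law of $u$ and $Q_u$ for the law of $g$ given $u$. All statements below are uniform in $u\in[-\lambda,\lambda]^n$. We also use the family

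$$Q_{u,\theta}(g)=\frac1{Z(u,\theta)}\exp\Big\{\langle u,s\rangle+\langle\theta,t\rangle-\frac\lambda{4n}|t|^2\Big\},$$

in which $Q_u=Q_{u,\theta^*}$ for $\theta^*=\frac{\lambda}{2n}\mathbf 1$.

**LEMMA 3** *(Links given statuses). If $\max_i|\theta_i|\le1$, then $Q_{u,\theta}$ has variance constant 2 for single links, and*
$$1\le Z(u,\theta)/Z(u,0)\le e^{n|\theta|^2}.\tag{9}$$

**Proof.** Let $B$ be the unsigned incidence matrix of players and possible links. Then $Q_{u,\theta}$ has the form (2), with bounded fields and $J=-\frac{\lambda}{2n}(B^TB-2I)$. We have $J\preceq\frac\lambda nI$, $|J_{ab}|\le\lambda/n$ and $\sum_b|J_{ab}|\le2\lambda$. So Lemma 1 applies.

In particular, under each $Q_{u,y\theta}$ with $0\le y\le1$, the variance of $\langle\theta,t\rangle$ is at most $\frac12\sum_{i\ne j}(\theta_i+\theta_j)^2\le2n|\theta|^2$. This variance is the second derivative of $y\mapsto\log Z(u,y\theta)$. The first derivative vanishes at $0$, because the involution $g_{ij}\mapsto1-g_{ji}$ preserves $s$ and reverses $t$. Integrating twice gives (9). ■

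For large $\lambda$, the distribution of each status has several separate modes. The key observation is that, with a second coordinate for each player, the statuses form a repulsive system of the kind covered by Theorem 2.

**LEMMA 4** *(Statuses). The measure $\mu$ has variance constant $n^C$.*

**Proof.** By (9) and (B), we may replace $\mu$ by the density proportional to $e^{-n|u|^2/\lambda}Z(u,0)$.

Write $e^{-\lambda t_i^2/(4n)}=Ee^{\mathrm i\varphi_it_i}$ with independent $\varphi_i\sim N(0,\frac\lambda{2n})$. The sum over networks then factorizes over pairs of players. The four states of the pair $\{i,j\}$ contribute $e^{\pm(u_i-u_j)}$ and $e^{\pm\mathrm i(\varphi_i+\varphi_j)}$. Our density is therefore the $u$-marginal of the *nonnegative* density proportional to

$$e^{-n(|u|^2+|\varphi|^2)/\lambda}\prod_{i<j}\big[\cosh(u_i-u_j)+\cos(\varphi_i+\varphi_j)\big].\tag{10}$$

Under (10), the same Gaussian integral gives, for real $b$,

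$$E[e^{b\varphi_i}\mid u]=e^{\lambda b^2/(4n)}\,E_{Q_{u,0}}e^{\mathrm i\lambda bt_i/(2n)}\le e^{\lambda b^2/(4n)}.$$

Hence $P(\max_i|\varphi_i|>1\mid u)\le2ne^{-n/\lambda}$. Restricting (10) to $\max_i|\varphi_i|\le1$ thus changes the $u$-marginal by a bounded factor.

On the restricted domain put $z_i=u_i+\mathrm i\varphi_i$ and $\zeta_i=\tanh(z_i/2)$. For some $r=r(\lambda)<1$,

$$|\zeta_i|^2=\frac{\cosh u_i-\cos\varphi_i}{\cosh u_i+\cos\varphi_i}\le r^4.$$

We use the two identities

$$\cosh(u_i-u_j)+\cos(\varphi_i+\varphi_j)=2\Big|\cosh\frac{z_i-\bar z_j}2\Big|^2=2\Big|\cosh\frac{z_i}2\Big|^2\Big|\cosh\frac{z_j}2\Big|^2\,|1-\zeta_i\bar\zeta_j|^2,$$

$$\prod_{i<j}|1-\zeta_i\bar\zeta_j|^2=\prod_i(1-|\zeta_i|^2)^{-1}\exp\Big\{-\sum_{k\ge1}\frac1k\Big|\sum_i\zeta_i^k\Big|^2\Big\}.$$

They show that the restricted density has the form in Theorem 2, with $v_{2k-1}+\mathrm iv_{2k}=\sqrt{2/k}\,\zeta^k$ and $K=\sqrt2$. All one-player factors are absorbed in the $\rho_i$. These depend on $n$, but the bound of Theorem 2 is uniform in the $\rho_i$.

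Finally, for a function $F$ of $u$ alone, $E\operatorname{Var}(F\mid z_{-i})\le E\operatorname{Var}(F\mid u_{-i})$. So the bound passes to the $u$-marginal. ■

Let $g_{-i}$ be the network with player $i$ removed. The next lemma says that her status has a limited effect on it. Let $P_u\propto e^{\langle u,s\rangle}$, a product measure on links, and put $\Lambda(u)=E_{P_u}e^{-\lambda|t-\mathbf 1|^2/(4n)}$.

**LEMMA 5** *(Removing a player). There is a probability measure $R$, depending only on $i$ and $u_{-i}$, such that the law of $g_{-i}$ under $Q_u$ is at least $cR$. Moreover, $e^{-\lambda n/4}\le\Lambda(u)\le1$, and changing one status changes $\Lambda(u)$ by a bounded factor.*

**Proof.** For $j\ne i$ put $y_j=g_{ij}+g_{ji}-1$. Under $P_u$ the probabilities of the links $ij$ and $ji$ add up to 1. So the $y_j\in\{-1,0,1\}$ are independent and symmetric. It follows that $E_{P_u}|t-\mathbf 1|^2\le n^2$, and Jensen's inequality gives $\Lambda(u)\geq e^{-\lambda n/4}$. Since $Q_u$ reweights $P_u$ by a decreasing function of $|t-\mathbf 1|^2$, we also have $E_{Q_u}|t-\mathbf 1|^2\le n^2$.

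The numbers $\tilde t_j=t_j-1-y_j$, $j\ne i$, depend only on $g_{-i}$, and $E_{Q_u}|\tilde t|^2\le4n^2$. Let $R$ be the $P_u$-law of $g_{-i}$ reweighted by $e^{-\lambda|\tilde t|^2/(4n)}$. The $Q_u$-law of $g_{-i}$ has density $\Xi/E_R\Xi$ with respect to $R$, where

$$\Xi(g_{-i})=E_y\exp\Big\{-\frac\lambda{4n}\Big[2\langle\tilde t,y\rangle+|y|^2+\Big(\sum_jy_j-1\Big)^2\Big]\Big\}.$$

Jensen's inequality gives $\Xi\ge e^{-\lambda/2}$. Dropping the two squares and using $\cosh x\le e^{x^2/2}$ gives $\log\Xi\le\lambda^2|\tilde t|^2/(8n^2)$. By Jensen's inequality again,

$$E_R\Xi=\big(E_{Q_u}\Xi^{-1}\big)^{-1}\le\exp\big(E_{Q_u}\log\Xi\big)\le e^{\lambda^2/2}.$$

So the density is at least $e^{-(\lambda+\lambda^2)/2}$. The last claim holds because $\Lambda(u)$ equals $E_R\Xi$ times a function of $u_{-i}$. ■

### 4.2 Turnover is fast

**THEOREM 3** *(Polynomial mixing at every negative externality). For every $\beta<0$ there is $C(\beta)$ such that, with $\alpha=-\beta$, the turnover chain mixes in at most $n^{C(\beta)}$ steps.*

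**Proof.** We work under $\Pi$. For a function $f$ of the network define

$$F(u)=E[f\mid u],\qquad f_i=E[f\mid g_{-i}],\qquad V_i=E(f-f_i)^2,\qquad V=\sum_iV_i.$$

By (A) and (B), it suffices to prove $\operatorname{Var}f\le n^CV$.

The function $f_i$ does not depend on the link $ij$. So the expected variance of $f$, given $u$ and all links other than $ij$, is at most $V_i$. Lemma 3 therefore gives

$$E\operatorname{Var}(f\mid u)\le2nV.\tag{11}$$

With $R$ as in Lemma 5,

$$(E_{Q_u}f_i-E_Rf_i)^2\le E_R(f_i-E_{Q_u}f_i)^2\le C\operatorname{Var}_{Q_u}f_i.$$

Since $E_Rf_i$ is a function of $u_{-i}$,

$$E\operatorname{Var}(F\mid u_{-i})\le E(F-E_Rf_i)^2\le2V_i+C\,E\operatorname{Var}(f_i\mid u)\le C\big(V_i+E\operatorname{Var}(f\mid u)\big).$$

Summing over $i$ and using (11) and Lemma 4, we get $\operatorname{Var}_\mu F\le n^CV$. Adding (11) completes the proof. ■

Each step can be carried out exactly. Given $g_{-i}$, the weight of the links of $i$ is $e^{\beta d_i^+d_i^-/n}$ times a product over $j$ of functions of $(g_{ij},g_{ji})$. Dynamic programming over $j$, with the two partial degrees as the state, samples this law in $O(n^3)$ arithmetic operations.

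### 4.3 One-sided steps are slow

Call a step *$\varepsilon$-one-sided* if no player has both her in-degree and her out-degree changed by more than $\varepsilon n$. Examples are any change of at most $\varepsilon n$ links, any change of one row of $g$, and any change of one column. The *inversion* replaces every $g_{ij}$, $i\ne j$, by $1-g_{ij}$.

**THEOREM 4** *Let $\beta<-4$ and $\alpha=-\beta$. There are $\varepsilon,c>0$ such that the following holds for large $n$. Suppose that a chain has stationary law $\pi_n$ and that, from every network, its step is $\varepsilon$-one-sided or the inversion with probability at least $1-e^{-\varepsilon n}$. Then its mixing time is at least $e^{cn}$.*

**Proof.** *Step 1: the limiting distribution of statuses.* Let $L_u$ be the empirical measure of $u$. The normalizing constant of $P_u$ is $\prod_{i<j}4\cosh^2\frac{u_i-u_j}2$. So $\mu$ has density proportional to $e^{-n^2\mathcal E(L_u)}\Lambda(u)$, where

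$$\mathcal E(\nu)=\frac1\lambda\int x^2d\nu-\iint\log\cosh\frac{x-y}2\,d\nu(x)\,d\nu(y).$$

By the identities in the proof of Lemma 4, $\mathcal E$ is a linear functional plus $\sum_k\frac1k\big(\int\tanh^k(x/2)\,d\nu\big)^2$. These moments determine a probability measure on $[-\lambda,\lambda]$, so $\mathcal E$ is strictly convex there. It is also weakly continuous. It thus has a unique minimizer $\nu^*$, which must be symmetric. Since $\lambda>4$,

$$\mathcal E(\tfrac12\delta_a+\tfrac12\delta_{-a})=a^2/\lambda-\tfrac12\log\cosh a<0=\mathcal E(\delta_0)$$

for small $a>0$. Hence $\nu^*\ne\delta_0$.

For each $\eta>0$, the set $\{u:\mathcal E(L_u)\le\mathcal E(\nu^*)+\eta\}$ contains a cube whose side does not depend on $n$. Also $\Lambda=e^{O(n)}$. Therefore $L_u$ lies outside any fixed weak neighborhood of $\nu^*$ with probability at most $e^{-cn^2}$. By exchangeability, $(u_1,u_2)$ converges in law to $\nu^*\otimes\nu^*$.

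*Step 2: a forbidden range.* The even function

$$\Phi(x)=\frac{x^2}\lambda-2\int\log\cosh\frac{x-y}2\,d\nu^*(y)$$

is analytic and nonconstant on $\mathbb R$. So it has finitely many minimizers on $[-\lambda,\lambda]$. (Analyticity is used in a similar way for star models by Kenyon et al. 2017.) Choose $b>3\delta>0$ such that $\nu^*((b+3\delta,\lambda])>0$ and $[b-3\delta,b+3\delta]$ contains no minimizer.

By Lemma 5, the conditional density of $u_1$ given $u_{-1}$ is, up to a bounded factor, proportional to $e^{-n\Phi_n}$, where

$$\Phi_n(x)=\frac{x^2}\lambda-\frac2n\sum_{j\ge2}\log\cosh\frac{x-u_j}2 .$$

By Step 1, $\Phi_n$ is within any fixed uniform distance of $\Phi$, except with probability $e^{-cn^2}$. Hence $\mu\big(\big||u_1|-b\big|\le3\delta\big)\le e^{-cn}$.

Put $x_i=\lambda s_i/(2n)$. The event $|u_i-x_i|>\delta$ has probability at most $e^{-cn}$. It follows that

$$\pi_n\big(\big||x_i|-b\big|\le\delta\big)\le e^{-cn}.\tag{12}$$

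Now let $A=\{x_1,x_2>b\}\cup\{x_1,x_2<-b\}$. Step 1 and the symmetry of $\nu^*$ give $\liminf\pi_n(A)>0$ and $\limsup\pi_n(A)\le1/2$.

*Step 3: total degrees are rigid.* Take $\varepsilon=\delta/(2\lambda)$. For $|\vartheta|\le1/2$, (9) gives $E_{Q_u}e^{\vartheta t_i}\le\exp(2n\vartheta^2+\lambda^2/2)$. Choosing $\vartheta=\pm\varepsilon/4$, we obtain

$$\pi_n(|t_i|>\varepsilon n)\le e^{-cn}.\tag{13}$$

Call a network *good* if it avoids the events in (12) and (13) for $i=1,2$. We have

$$s_i=2d_i^+-t_i-(n-1)=t_i+(n-1)-2d_i^-.$$

So an $\varepsilon$-one-sided step between good networks changes $s_1$ and $s_2$ by at most $4\varepsilon n$, and hence $x_1$ and $x_2$ by at most $\delta$. Such a step cannot leave $A$. The inversion cannot leave $A$ either, because it sends $s$ to $-s$. The stationary probability of a step out of $A$ is therefore at most $e^{-cn}$, and (D) applies. ■

The large steps proposed in the main text of Mele (2017) flip a row, a column, the whole matrix, or $O(n)$ uniformly chosen entries. Theorem 4 covers every mixture of these, since a step of the last kind fails to be $\varepsilon$-one-sided with probability at most $e^{-cn\log n}$.

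The proof also shows that a positive fraction of the players have $|d_i^+-d_i^-|\ge cn$ when $\beta<-4$. The networks sampled in Theorem 3 are then far from every directed Erdős–Rényi graph.

### 4.4 Convergence rates

We can now establish the table given at the start.

**THEOREM 5** *(The necessary step size). Let $\alpha=-\beta$. There is $c=c(\beta)>0$ such that the following holds for large $n$, for chains with stationary law $\pi_n$.*

1. *If $\beta<-4$, the turnover chain, which has step size $2(n-1)$, mixes in polynomial time. Every chain with step size at most $cn$ needs at least $e^{cn}$ steps.*
2. *If $-4\le\beta\le2$, the chain that resamples one uniformly chosen link mixes in polynomial time.*
3. *If $\beta>2$, every chain with step size at most $cn^2$ needs at least $e^{cn^2}$ steps. Step size $n(n-1)$ trivially suffices.*

**Proof.** Part 1 follows from Theorems 3 and 4.

For part 2, write (1) in the form (2). The coupling of two links is $\beta/n$ times the number of two-paths they form, so $\sum_b|J_{ab}|=2|\beta|(n-1)/n$. If $|\beta|\le2$, then (C) applies with $\delta=1/n$.

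If $-4\le\beta<-2$, condition on $g_{-i}$. Each link of $i$ has coupling $\beta/n$ with $n-2$ other links of $i$, and coupling $2\beta/n$ with its reverse. Since

$$(n-2)\tanh\frac1n+\tanh\frac2n\le n\tanh\frac1n\le1-\frac1{4n^2},$$

the conditional law has variance constant $4n^2$. Combining this with the variance bound in the proof of Theorem 3 gives a polynomial variance constant for single links. In both cases (A) completes the argument.

For part 3, we have $\ell''(1/2)=2\beta-4>0$, so $1/2\notin M^*$. By Theorem 1, the link density lies in a small interval centered at $1/2$ with probability at most $e^{-cn^2}$. The inversion exchanges the two sides of this interval. By (8), which holds for either sign of $\lambda=-\beta$, it changes probabilities by a factor $e^{O(n)}$. So each side has probability at least $e^{-O(n)}$. Steps of size $cn^2$ cannot jump the interval when $c$ is small. Apply (D) to the less likely side. ■

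The last result shows that Theorem 3 does not extend to all $\alpha$. The obstruction is a competition between hierarchies with two and three levels. It is analogous to the jumps between Turán graphs found by Yin et al. (2016) in the edge-triangle model.

**PROPOSITION 1** *Let $\beta=-\lambda$ and $\alpha=0.45\lambda$, with $\lambda$ large enough. There is $c>0$ such that, for large $n$, every chain with stationary law $\pi_n$ and step size at most $cn^2$ needs at least $e^{cn^2}$ steps to mix.*

**Proof.** Let $m_i\le M_i$ be the smaller and the larger of $d_i^+/n$ and $d_i^-/n$. Let $\rho=n^{-2}\sum g_{ij}$ and $\tau=\frac1n\sum_im_iM_i$. The exponent in (1) is $\lambda n^2(0.45\rho-\tau)$. We claim that, for a small absolute constant $\tau_0>0$,

$$\tau\le\tau_0\quad\Longrightarrow\quad0.47\,(\rho-\tfrac14)\le\tau.\tag{14}$$

We may assume $\rho>1/4$. Call $i$ a sender if $d_i^+\ge d_i^-$, and a receiver otherwise. Suppose there are $pn$ senders, and that $\delta n^2$ of the possible links from senders to receivers are absent. Every link of another kind ends at a sender or starts at a receiver. Hence

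$$\rho\le p(1-p)-\delta+\frac1n\sum_im_i .$$

Since $\frac1n\sum_im_i\le\sqrt\tau$, we get $(p-\frac12)^2+\delta\le\sqrt\tau$. In particular $0.49\le p\le0.51$.

Let $B=\{i:M_i<0.47\}$. Each $i\in B$ is incident to at least $(0.49-M_i)n$ of the absent links. So $|B|\le100\,\delta n\le0.01n$ if $\tau_0$ is small. Counting only absent links with exactly one end in $B$ gives $\delta\ge\frac1n\sum_{i\in B}(0.48-M_i)$. Therefore

$$\rho-\frac14\le\frac1n\sum_{i\notin B}m_i+\frac1n\sum_{i\in B}(m_i+M_i-0.47)\le\frac{\tau}{0.47},$$

where we used $(0.47-m_i)(0.47-M_i)\ge0$ on $B$. This proves (14).

On the shell $\{\tau_0/2\le\tau\le\tau_0\}$, (14) gives $0.45\rho-\tau\le0.1125-\tau_0/47$. Now split the players into equal levels and include exactly the links from higher to lower levels.

- With two levels, $\tau=0$ and $0.45\rho-\tau\to0.1125$.
- With three levels, $\tau\to1/27>\tau_0$ and $0.45\rho-\tau\to0.15-1/27>0.1125$.

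There are fewer than $2^{n^2}$ networks. So, if $\lambda\tau_0/47>\log2$, the probability of the shell is at most $e^{-cn^2}$ times that of each of the sets $\{\tau<\tau_0/2\}$ and $\{\tau>\tau_0\}$. One link changes $\tau$ by at most $2/n^2$, so steps of size $\tau_0n^2/4$ cannot jump the shell. Apply (D) to the less likely of the two sets. ■

## References

Alev, V. L. and L. C. Lau (2020). Improved analysis of higher order random walks and applications. *STOC*.

Anari, N., F. Koehler and T.-D. Vuong (2024). Trickle-down in localization schemes and applications. *STOC*.

Anari, N., K. Liu and S. Oveis Gharan (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bhamidi, S., G. Bresler and A. Sly (2011). Mixing time of exponential random graphs. *Ann. Appl. Probab.* 21.

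Boudou, A.-S., P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232.

Bresler, G., D. Nagaraj and E. Nichani (2024). Metastable mixing of Markov chains: efficiently sampling low temperature exponential random graphs. *Ann. Appl. Probab.* 34.

Carlen, E., M. C. Carvalho and M. Loss (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.* 191.

Chatterjee, S. and P. Diaconis (2013). Estimating and understanding exponential random graph models. *Ann. Statist.* 41.

Fang, X., S.-H. Liu and X. Wang (2026). Mixing time of conditional two star exponential random graphs. arXiv:2609.14335.

Guo, H., D. A. Spielman and X. Zhang (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Kenyon, R., C. Radin, K. Ren and L. Sadun (2017). Multipodal structure and phase transitions in large constrained graphs. *J. Stat. Phys.* 168.

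Levin, D. A. and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Mele, A. (2017). A structural model of dense network formation. *Econometrica* 85. Theorem and equation numbers refer to the appendix "Large networks analysis and convergence".

Mikulincer, D. and Y. Sohn (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

Mukherjee, S. and Y. Xu (2023). Statistics of the two star ERGM. *Bernoulli* 29.

Park, J. and M. E. J. Newman (2004). Solution of the two-star model of a network. *Phys. Rev. E* 70.

Wang, S. (2026). Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at β < 1/2. arXiv:2608.22159.

Yin, M., A. Rinaldo and S. Fadnavis (2016). Asymptotic quantization of exponential random graphs. *Ann. Appl. Probab.* 26.
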